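# Full Newton Steps from Zero for Kernel Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The simplest way to fit a kernel logistic regression with FALKON is to start at zero and take full Newton steps. Marteau-Ferey's thesis uses this method and leaves its convergence open. Later global guarantees concern modified methods, and their general step counts grow with the RKHS norm of the solution.

We prove that the unmodified method converges for Matérn and Laplace kernels under every input distribution, provided the true logit lies in the RKHS and the sample size $n$ exceeds a distribution-dependent threshold. With $\lambda=n^{-1/2}$ and logits bounded by $B$, it reaches excess risk $O(n^{-1/2})$ in $B+O(\log\log n)$ steps, with high probability. This costs $n\sqrt n$ in time and $n$ in memory, up to logarithms.

For input densities bounded above and below on a cube, the same step count holds for sufficiently smooth logits outside the RKHS, with Matérn or Gaussian kernels. For integer-order Sobolev norms and exact steps, continuity of the logit suffices. If the inverse kernel matrix is strictly diagonally dominant, exact steps without subsampling converge for all labels and all $\lambda>0$. In contrast, for the Gaussian kernel we construct a well-specified distribution on the real line for which, along a sequence of sample sizes, the method fails to converge and misses the rate $n^{-1/2}$.

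# Chapter 1. Introduction

FALKON [18] attains excess risk $O(n^{-1/2})$ for kernel least squares in time $n\sqrt n$ and memory $n$, up to logarithms. In his thesis [9], Marteau-Ferey extended it to weighted least squares, so that it can compute a Newton step for the logistic loss. His experiments start at zero and take full steps. The available theory, however, applies only inside the Dikin ellipsoid, whose guaranteed radius is of order $\sqrt\lambda$. The thesis leaves two questions open: whether this method converges (Section 5.2 there), and when the region of fast convergence is larger (Section 4.3 there).

Subsequent work avoided these questions by changing the algorithm. The continuation scheme of [10] decreases the regularization gradually and stays inside a Dikin ellipsoid. Its general bound is of order $\|\hat f\|_{\mathcal H}\log(1/\lambda)$ Newton steps, where $\hat f$ is the estimator.

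We answer both questions for the original method. Our main observation is that its iterates follow the *scalar* Newton iterates, run separately at each input. The scalar iteration converges monotonically from zero, and it does not amplify errors to first order. The region of fast convergence therefore contains a tube joining zero to the solution, as soon as the RKHS approximates the scalar iterates well enough.

- If the RKHS is stable under smooth composition, as for Matérn kernels, the tube exists for every well-specified distribution and all large $n$.
- For regular input densities it also exists for many logits outside the RKHS. The step count is then $O(\log\log n)$ although $\|\hat f\|_{\mathcal H}$ is unbounded.
- For the Gaussian kernel, which is the one used in [9], some condition on the distribution is necessary.

Chapter 2 recalls the setting and earlier results, and Chapter 3 describes the method and the scalar path. Chapter 4 states the theorems, which are proved in the appendices.

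# Chapter 2. Background

## 2.1 Kernel logistic regression

Let $\sigma(u)=1/(1+e^{-u})$ and $w=\sigma'$. We observe i.i.d. copies $(x_i,y_i)_{i\le n}$ of $(X,Y)\in\mathcal X\times\{0,1\}$, where $\mathbb P(Y=1\mid X)=\sigma(f_*(X))$. The function $f_*$ is the *logit*. With $l(y,u)=\log(1+e^u)-yu$, the excess risk is
$$\mathcal R(f)=\mathbb E\,l(Y,f(X))-\mathbb E\,l(Y,f_*(X)).$$

Let $\mathcal H$ be a separable RKHS with measurable feature map $\phi$, and assume $\|\phi(x)\|\le\kappa$. The Nyström space is $\mathcal H_M=\operatorname{span}\{\phi(x_1),\dots,\phi(x_M)\}$, and the estimator is
$$\hat f=\arg\min_{f\in\mathcal H_M}\ \frac1n\sum_{i=1}^n l(y_i,f(x_i))+\frac\lambda2\|f\|_{\mathcal H}^2 .$$
The choice $M=n$ gives the usual estimator without subsampling.

## 2.2 Newton methods for the logistic loss

The logistic loss is generalized self-concordant [2]. As a consequence, full Newton steps converge quadratically once the Newton decrement is at most $\sqrt\lambda/(7\kappa)$ [10, Lemma 2]. Continuation reaches this region in $O((1+\kappa\|\hat f\|_{\mathcal H})\log(\kappa^2/\lambda))$ steps [10, Theorem 1]. Combined with FALKON, it attains the statistical rates of [11].

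Trust regions [8] and gradient regularization [6] have step counts linear in the diameter of the initial level set. Ball acceleration [4] depends on the power $2/3$ of the distance to the solution. All of these bounds carry logarithmic factors.

Unit steps from zero are often accepted in practice [20], but they can fail for linear logistic regression [13]. The classical monotone convergence theorem for Newton's method [14] does not apply, because $\sigma$ is neither convex nor concave.

# Chapter 3. FALKON with full Newton steps

## 3.1 The algorithm

The full Newton step from $f\in\mathcal H_M$ is the weighted ridge regression
$$f^+=\arg\min_{u\in\mathcal H_M}\frac1n\sum_i\omega_i\Big(u(x_i)-f(x_i)-\frac{y_i-\sigma(f(x_i))}{\omega_i}\Big)^2+\lambda\|u\|_{\mathcal H}^2, \tag{3.1}$$
where $\omega_i=w(f(x_i))$. Write $\|u\|_\omega^2=\frac1n\sum_i\omega_iu(x_i)^2+\lambda\|u\|_{\mathcal H}^2$.

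**Definition 1.** A sequence in $\mathcal H_M$ is *$\tau$-accurate* if $f_0=0$ and $\|f_{t+1}-f_t^+\|_{w(f_t)}\le\tau$ for each $t$. It is *exact* if $\tau=0$.

**Algorithm 1** (the method of [9]). Set $f_0=0$. For $t=0,\dots,T-1$:

1. Compute $\omega=w(f_t)$ and its mean $\bar\omega$. Draw $Q$ independent indices $i_q$ with probabilities proportional to $\omega$.
2. Factor the quadratic form $\frac{\bar\omega}Q\sum_q u(x_{i_q})^2+\lambda\|u\|_{\mathcal H}^2$ on $\mathcal H_M$.
3. Use it to precondition $k$ conjugate gradient iterations for (3.1) with $f=f_t$, started at zero. The output is $f_{t+1}$.

One step takes $O(knM+M^3+QM^2)$ operations and kernel evaluations, and memory $O(n+M^2+MQ)$.

## 3.2 The scalar path

For a single input with logit $a$ and no regularization, Newton's method on the expected loss is
$$\Phi_a(u)=u+\frac{\sigma(a)-\sigma(u)}{w(u)},\qquad G_0(a)=0,\qquad G_{t+1}(a)=\Phi_a(G_t(a)).$$

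**Definition 2.** The *scalar path* is $g_t=G_t\circ f_*$, with $g_\infty=f_*$. Its weights are $w_t=w(g_t)$.

Viewing (3.1) as a smoothed scalar step goes back to local scoring [7]. Comparing Newton iterations with a limiting one is the idea behind mesh independence [1]. Here we need the comparison to hold for random designs, uniformly as $\lambda\to0$. Two facts make this possible: the derivative of $\Phi_a$ lies in $[0,1]$ along the path, and the weights $w_t$ decrease with $t$.

# Chapter 4. Theoretical results

## 4.1 Results in the optimization setting

Our first result makes no statistical assumption.

**Theorem 1 (every data set).** *Let $M=n$. Suppose that the kernel matrix of the distinct inputs has an inverse $L$ satisfying $L_{jj}-\sum_{k\ne j}|L_{jk}|\ge\mu>0$ for all $j$. Then, for all labels and all $\lambda>0$, the exact iterates satisfy*
$$\max_i|f_t(x_i)-\hat f(x_i)|\le 2^{1-2^{t-t_0}}\quad\text{for } t\ge t_0=\Big\lceil\log\Big(1+\frac1{2\lambda\mu}\Big)\Big\rceil .$$

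For graph kernels $(I+\text{Laplacian})^{-1}$, the hypothesis holds with $\mu=1$. For the Laplace kernel $e^{-|x-x'|}$ on $\mathbb R$, it holds with $\mu=\tanh(\Delta/2)$, where $\Delta$ is the smallest gap between distinct inputs.

## 4.2 Guarantees in the statistical setting

### Hypotheses

Throughout this section, $|f_*(X)|\le B$ almost surely for an integer $B\ge1$, and $\delta\in(0,1/2]$. As in [9], set
$$C=\mathbb E[w(f_*(X))\,\phi(X)\otimes\phi(X)],\qquad C_\lambda=C+\lambda I,$$
$$\mathcal N(\lambda)=\operatorname{Tr}(CC_\lambda^{-1}),\qquad \mathcal N_\infty(\lambda)=\operatorname{ess\,sup}\|C_\lambda^{-1/2}\phi(X)\|^2\le\kappa^2/\lambda .$$
Let $D$ be any number at least $\max(2,\mathcal N_\infty(\lambda))$. With norms taken for the law of $X$, define the bias of a function $g$ by
$$b(g)=\inf\Big\{\|g-h\|_{L^2}+\lambda\|C_\lambda^{-1/2}h\|\ :\ h\in\mathcal H,\ \|g-h\|_{L^\infty}\le\tfrac1{160B}\Big\}.$$
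Finally, put
$$b_*=b(f_*),\qquad \bar b=\sup_{1\le t\le\infty}b(g_t),\qquad \nu^2=\frac{\mathcal N(\lambda)\log(2/\delta)+\log(n/\delta)}n .$$

### 4.2.1 A bound for general kernels

**Theorem 2.** *There are absolute constants $c_0,c_1>0$ with the following property. Assume*
$$B^2\sqrt D\,(\bar b+\nu)\le c_0 \tag{4.1}$$
*and $c_1D\log(n/\delta)\le M\le n$. Let $\tau\le\nu$ and $t_0=B+\lceil\log_2\log_2D\rceil+4$. With probability at least $1-\delta$, every $\tau$-accurate sequence satisfies*
$$\|C_\lambda^{1/2}(f_t-\hat f)\|\le2^{-2^{t-t_0}}+6\tau\qquad\text{for }t\ge t_0,$$
$$\mathcal R(f_t)\le c_1(b_*^2+\nu^2)\qquad\text{for }t\ge B+2\lceil\log_2\log_2n\rceil+4 .$$
*On this event, if $Q\ge c_1D\log(n/\delta)$, $k\ge\log(4B/\tau)$ and $T\le n$, then Algorithm 1 is $\tau$-accurate with conditional probability at least $1-\delta$.*

The statistical analysis of [11] asks the bias at $f_*$ and the noise to be smaller than a Dikin radius. Condition (4.1) asks the same along the scalar path, with an extra factor $B^2$.

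In the next two theorems $\delta$ is fixed, and Algorithm 1 is run with
$$T=B+2\lceil\log_2\log_2n\rceil+4,\quad k=\lceil\log(4B\sqrt n)\rceil,\quad M=Q=\lceil c_1D\log(n/\delta)\rceil .$$
The risk bounds hold with probability at least $1-2\delta$. The threshold $n_0$ and the implied constants may depend on the distribution, the kernel, $\delta$ and the sequence $\lambda=\lambda_n$.

### 4.2.2 Arbitrary input distributions

Call $\mathcal H$ *stable under composition* if $G\circ f\in\mathcal H$ whenever $f\in\mathcal H$, $G\in C^\infty(\mathbb R)$ and $G(0)=0$. The Sobolev spaces $H^s(\mathbb R^d)$ with $s>d/2$ have this property [3, Theorem 2.87], and so do their restrictions to subsets. This covers the Matérn and Laplace kernels in every dimension.

**Theorem 3 (every distribution).** *Let $\mathcal H$ be stable under composition and $f_*\in\mathcal H$. The law of $X$ is arbitrary. If $\lambda\to0$ and $(\mathcal N(\lambda)+\log n)/(n\lambda)\to0$, then (4.1) holds with $D=\kappa^2/\lambda$ for $n\ge n_0$. In particular:*

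*(a) For $\lambda=n^{-1/2}$ we have $\mathcal R(f_T)=O(n^{-1/2})$. The time is $O(n\sqrt n)$ and the memory is $O(n)$, up to logarithmic factors.*

*(b) Suppose that $f_*\in\operatorname{range}(C^r)$ with $0<r\le1/2$, and that $\mathcal N(\lambda)=O(\lambda^{-\gamma})$ with $0<\gamma\le1$. Then $\lambda=n^{-1/(1+2r+\gamma)}$ gives $\mathcal R(f_T)=O(n^{-(1+2r)/(1+2r+\gamma)})$.*

These are the rates that [9] obtains for quadratic losses. Compared with [10], the number of Newton steps and of preconditioners falls from order $\log n$ to order $\log\log n$. Our linear systems are solved more accurately, so in this regime we do not claim fewer conjugate gradient iterations in total.

### 4.2.3 Logits outside the RKHS

When $f_*\notin\mathcal H$, the available bound on $\|\hat f\|_{\mathcal H}$ is a power of $1/\lambda$. So are the step counts obtained from Section 2.2. The count for full steps does not change.

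**Theorem 4 (smooth logits).** *Let $X$ have a density on $[0,1]^d$ between two positive constants, and let $f_*\in H^\beta([0,1]^d)$. Condition (4.1) holds for $n\ge n_0$ in both of the following cases.*

*(a) The space $\mathcal H$ is $H^s([0,1]^d)$ up to equivalence of norms, $d/2<\beta\le s$, $\lambda=n^{-2s/(2\beta+d)}$ and $D\asymp n^{d/(2\beta+d)}$. Then $\mathcal R(f_T)=O(n^{-2\beta/(2\beta+d)})$.*

*(b) The kernel is Gaussian with fixed bandwidth, $\beta>2d$, $\lambda=n^{-a}$ for some $a>0$, and $D\asymp\log^{2d}n$. Then $\mathcal R(f_T)=O(\log^{-\beta}n)$. If $f_*\in\mathcal H$, then $\mathcal R(f_T)=O(\lambda+n^{-1}\log^{2d}n)$.*

For the standard Sobolev norm, a different argument removes the smoothness assumption.

**Theorem 5 (continuous logits).** *Let $X$ be as in Theorem 4, and let $f_*$ be continuous on $[0,1]^d$. Let $\|u\|_{\mathcal H}^2=\sum_{|\alpha|\le s}\|\partial^\alpha u\|^2_{L^2([0,1]^d)}$ for an integer $s>d/2$. Assume that $\eta=\lambda^{1/(2s)}$ satisfies $\eta\to0$ and $n\eta^d/\log n\to\infty$.*

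*There are constants $c$ and $t_0$, depending only on $d$, $s$, $B$ and the density bounds, with the following property. If $c\,\eta^{-d}\log n\le M\le n$, then with probability tending to one the exact iterates satisfy*
$$\|f_t-\hat f\|_\infty\le2^{-2^{t-t_0}}\qquad\text{for all }t>t_0 .$$

## 4.3 Failure for the Gaussian kernel

Stability under composition cannot be dropped from Theorem 3.

**Theorem 6.** *Take the kernel $e^{-(x-x')^2}$ on $\mathbb R$, $\lambda=n^{-1/2}$ and $\sqrt n\le M\le n$. There are a discrete law of $X$ with unbounded support, a logit with $\|f_*\|_{\mathcal H}\le1/2$, and sample sizes $n_j\to\infty$ with the following property. With probability tending to one as $j\to\infty$, the exact iterates for $n=n_j$ do not converge, and*
$$\inf_{t\ge1}\mathcal R(f_t)\ge j/\sqrt{n_j}.$$

# Conclusion

For Matérn kernels, the algorithm run in [9] has the guarantees its author sought, for every well-specified distribution and all large samples. For the Gaussian kernel it has them for regular densities on a cube, but not for every distribution. Our statistical results need bounded logits and a sample size that depends on the distribution. Unbounded logits and other losses remain to be studied.

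# Bibliography

[1] E. Allgower, K. Böhmer, F. Potra and W. Rheinboldt, *A mesh-independence principle for operator equations and their discretizations*, SIAM J. Numer. Anal. **23** (1986).

[2] F. Bach, *Self-concordant analysis for logistic regression*, Electron. J. Stat. **4** (2010).

[3] H. Bahouri, J.-Y. Chemin and R. Danchin, *Fourier analysis and nonlinear partial differential equations*, Springer, 2011.

[4] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford and K. Tian, *Acceleration with a ball optimization oracle*, NeurIPS, 2020.

[5] J.-M. Combes and L. Thomas, *Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators*, Comm. Math. Phys. **34** (1973).

[6] N. Doikov, *Minimizing quasi-self-concordant functions by gradient regularization of Newton method*, arXiv:2308.14742.

[7] T. Hastie and R. Tibshirani, *Generalized additive models*, Statist. Sci. **1** (1986).

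[8] S. P. Karimireddy, S. Stich and M. Jaggi, *Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients*, arXiv:1806.00413.

[9] U. Marteau-Ferey, *Master's thesis*, supervised by F. Bach and A. Rudi.

[10] U. Marteau-Ferey, F. Bach and A. Rudi, *Globally convergent Newton methods for ill-conditioned generalized self-concordant losses*, NeurIPS, 2019.

[11] U. Marteau-Ferey, D. Ostrovskii, F. Bach and A. Rudi, *Beyond least-squares: fast rates for regularized empirical risk minimization through self-concordance*, COLT, 2019.

[12] S. Minsker, *On some extensions of Bernstein's inequality for self-adjoint operators*, Statist. Probab. Lett. **127** (2017).

[13] J. Mount, *How robust is logistic regression?*, Win-Vector blog, 2012.

[14] J. Ortega and W. Rheinboldt, *Iterative solution of nonlinear equations in several variables*, Academic Press, 1970.

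[15] I. Pinelis, *Optimum bounds for the distributions of martingales in Banach spaces*, Ann. Probab. **22** (1994).

[16] R. Platte and T. Driscoll, *Polynomials and potential theory for Gaussian radial basis function interpolation*, SIAM J. Numer. Anal. **43** (2005).

[17] A. Rudi, R. Camoriano and L. Rosasco, *Less is more: Nyström computational regularization*, NeurIPS, 2015.

[18] A. Rudi, L. Carratino and L. Rosasco, *FALKON: an optimal large scale kernel method*, NeurIPS, 2017.

[19] Y. Saad, *Iterative methods for sparse linear systems*, 2nd ed., SIAM, 2003.

[20] B. Shea and M. Schmidt, *Greedy Newton: Newton's method with exact line search*, arXiv:2401.06809.

[21] J. Tropp, *An introduction to matrix concentration inequalities*, Found. Trends Mach. Learn. **8** (2015).

# Appendix A. Definitions and notations

Single bars denote norms on the sample, so $|u|_\infty=\max_i|u(x_i)|$. For weights $\omega\ge0$, put
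$$\langle u,v\rangle_\omega=\tfrac1n\textstyle\sum_i\omega_iu(x_i)v(x_i),\qquad |u|_\omega^2=\langle u,u\rangle_\omega,$$
$$a_\omega(u,v)=\langle u,v\rangle_\omega+\lambda\langle u,v\rangle_{\mathcal H}.$$
For $r\in\mathbb R^n$, the *smoother* $S_\omega r\in\mathcal H_M$ is defined by $a_\omega(S_\omega r,v)=\langle r,v\rangle_\omega$ for all $v\in\mathcal H_M$. Taking $v=S_\omega r$ gives
$$\|S_\omega r\|_\omega\le|r|_\omega. \tag{A.1}$$

Let $P$ be the orthogonal projector onto $\mathcal H_M$. The space $\mathcal H_M^\perp$ consists of the functions that vanish at $x_1,\dots,x_M$. The noise is $\xi_i=y_i-\sigma(f_*(x_i))$, and $\zeta=\frac1n\sum_i\xi_i\phi(x_i)$.

We use throughout that $w\le w_0=1/4$ and $w'(u)=-w(u)\tanh(u/2)$. In particular $w(u+z)\le e^{|z|}w(u)$. By convention $G_\infty(a)=a$ and $\infty+1=\infty$.

In Lemma 6 and Section D.2, the symbol $\lesssim$ hides absolute constants. Elsewhere the constants may depend on the model, but not on $n$, $\lambda$ or $t$.

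# Appendix B. Analytic results

## B.1 The scalar iteration

**Lemma 1.** *Let $B\ge1$ be an integer and $r_t=\sup_{|a|\le B}|G_t(a)-a|$.*

*(i) The sequence $G_t(a)$ moves monotonically from $0$ to $a$, and $r_{B+k}\le2^{1-2^k}$ for $k\ge0$.*

*(ii) If $t\le\infty$ and $|u-G_t(a)|\le\varepsilon\le1/10$, then*
$$|\Phi_a(u)-G_{t+1}(a)|\le\big(\min(1,|a-G_t(a)|)+5\varepsilon\big)\,|u-G_t(a)| .$$

*(iii) Each $G_t$ is holomorphic for $|\operatorname{Im}a|<\pi$, and $G_t(0)=0$. Moreover $G_t(a)-a=O(2^{-t})$ uniformly on a complex neighbourhood of $[-B,B]$.*

*Proof.* By symmetry take $a\ge0$. Write $z(u)=\Phi_a(u)-u=\int_u^a w(v)/w(u)\,dv$.

(i) For $0\le u\le a$ we have $1-e^{-(a-u)}\le z(u)\le a-u$. Hence $\rho_t=a-G_t(a)$ is nonnegative and nonincreasing, and
$$\rho_{t+1}\le\rho_t-1+e^{-\rho_t}\le\rho_t^2/2 .$$
While $\rho_t\ge1$, it drops by at least $1-1/e$ at each step. The sum of $e^{-\rho_t}$ over these steps is therefore at most $e^{-1}/(1-e^{-(1-1/e)})<1$. If $a\le B$, this forces $\rho_B\le1$. The quadratic recursion gives the rest.

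(ii) We have $z'=-1+z\tanh(u/2)$, so $\Phi_a'=z\tanh(u/2)$. On $[0,a]$, both $z\le a-u$ and $z\le1/\sigma(u)\le2$ hold. Since $\tanh(u/2)=2\sigma(u)-1\le\sigma(u)$, we get $0\le\Phi_a'\le\min(1,a-u)$ there. Within distance $1/10$ of $[0,a]$, Grönwall's inequality gives $1+|z|\le3e^{1/10}$. Thus $|\Phi_a''|\le1+\frac32|z|\le5$.

(iii) The formula $\Phi_a(u)=u-\sinh u+(1+\cosh u)\tanh(a/2)$ proves holomorphy. Since $\Phi_a(a)=a$ and $\Phi_a'(a)=0$, there is $c\ge1$ such that $|\Phi_a(u)-a|\le c|u-a|^2$ for complex $a$ near $[-B,B]$ and $|u-a|\le1$. Choose $t$ with $r_t<1/(2c)$. By continuity, $|G_t(a)-a|\le1/(2c)$ on a complex neighbourhood, and from then on the error at least halves at each step. □

**Lemma 2.** *Let $\Psi(u,z)=\big(\sigma(u)+w(u)z-\sigma(u+z)\big)/w(u+z)$.*

*(i) If $|u|\le U$ and $|z|\le Z$, then $|\Psi(u,z)|\le\Psi(U,Z)$.*

*(ii) If $|z|\le1$, then $|\Psi(u,z)|\le z^2$ and $|\Phi_a(a+z)-a|\le z^2$.*

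*Proof.* Put $\theta=\tanh(u/2)$. Using $w(u)=1/(4\cosh^2(u/2))$ and the addition formulas,
$$\Psi(u,z)=\Big(\cosh\frac z2+\theta\sinh\frac z2\Big)\Big(z\cosh\frac z2-2\sinh\frac z2+\theta z\sinh\frac z2\Big).$$
Both factors are power series in $(\theta,z)$ with nonnegative coefficients. This proves (i).

At $\theta=1$ the product equals $1+(z-1)e^z$. This series starts at order two and equals $1$ at $z=1$, which gives the first bound in (ii). For the second, the integral formula for $\Phi_a$ gives $|\Phi_a(a+z)-a|\le e^{|z|}-1-|z|\le z^2$. □

## B.2 Representation of the Newton step

**Lemma 3.** *Let $f\in\mathcal H_M$ and $\omega=w(f)$. With scalar maps applied at each sample point,*
$$f^+=S_\omega\Phi_{f_*}(f)+S_\omega(\xi/\omega), \tag{B.1}$$
$$f^+-\hat f=S_\omega\big(\Phi_{\hat f}(f)-\hat f\big), \tag{B.2}$$
$$f^{++}-f^+=S_{w(f^+)}\Psi(f,f^+-f). \tag{B.3}$$
*The map $f\mapsto f^+$ is continuous, and its only fixed point is $\hat f$.*

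*Proof.* The optimality condition for (3.1) is
$$\lambda\langle f^+,v\rangle_{\mathcal H}=\langle y-\sigma(f)-\omega(f^+-f),v\rangle_1\qquad(v\in\mathcal H_M),$$
where the subscript $1$ denotes unit weights. This is (B.1). The estimator is characterized by $\lambda\langle\hat f,v\rangle_{\mathcal H}=\langle y-\sigma(\hat f),v\rangle_1$. Subtracting this gives (B.2) and identifies the fixed point. Subtracting the conditions for $f^+$ and $f^{++}$ gives (B.3). Continuity holds because the linear system is positive definite and depends continuously on $f$. □

## B.3 A uniform estimate for Sobolev norms

In the setting of Theorem 5, let $0<\eta\le1$ be any scale, and put $[u]_\eta^2=\sum_{|\alpha|\le s}\eta^{2|\alpha|}\|\partial^\alpha u\|_{L^2}^2$. The scaled Sobolev and interpolation inequalities on the cube read
$$\eta^d\|u\|_\infty^2\lesssim[u]_\eta^2\lesssim\|u\|_{L^2}^2+\eta^{2s}\|u\|_{\mathcal H}^2 . \tag{B.4}$$
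The next proof uses exponential weights in the manner of [5].

**Lemma 4.** *Suppose that each cube of side $\eta$ contains at most $c'n\eta^d$ sample points. Let $W\subset\mathcal H$ be a subspace stable under multiplication by smooth functions. Suppose that $q(u,v)=\langle u,v\rangle_\omega+\eta^{2s}\langle u,v\rangle_{\mathcal H}$ satisfies $q(u,u)\ge c[u]_\eta^2$ on $W$.*

*If $u\in W$ and $q(u,v)=\langle r,v\rangle_1$ for all $v\in W$, then $\|u\|_\infty\le\Lambda_0|r|_\infty$, where $\Lambda_0$ depends only on $c,c',d,s$.*

*Proof.* Fix $x_0$, and let $\chi(x)=\exp\big(-\vartheta\sqrt{1+|x-x_0|^2/\eta^2}\big)$ with $0<\vartheta\le1$. For $1\le|\alpha|\le s$ we have $|\partial^\alpha\chi^{\pm1}|\lesssim\vartheta\eta^{-|\alpha|}\chi^{\pm1}$.

Put $z=\chi u$. The factors $\chi^{\pm1}$ cancel in the sample term of $q(\chi^{-1}z,\chi z)$, so Leibniz's rule gives
$$|q(\chi^{-1}z,\chi z)-q(z,z)|\lesssim\vartheta[z]_\eta^2 .$$
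Fix $\vartheta$ so that this error is at most $\frac c2[z]_\eta^2$. The counting hypothesis gives $\frac1n\sum_i\chi(x_i)\lesssim\eta^d$. Testing with $v=\chi z$,
$$\eta^d\|z\|_\infty^2\lesssim[z]_\eta^2\lesssim\langle r,\chi z\rangle_1\lesssim\eta^d|r|_\infty\|z\|_\infty .$$
Finally, $|u(x_0)|\le e\|z\|_\infty$. □

# Appendix C. Probabilistic estimates

## C.1 Concentration of operators

**Lemma 5.** *Let $v_1,\dots,v_m$ be i.i.d. bounded vectors in $\mathcal H$, with $A=\mathbb E\,v_1\otimes v_1$ and empirical version $\hat A$. Suppose that $\|A_\lambda^{-1/2}v_1\|^2\le D$ almost surely, with $D\ge2$. If $m\ge cD\log(D/\delta)$ for a suitable absolute constant $c$, then with probability at least $1-\delta$,*
$$\tfrac12A_\lambda\preceq\hat A_\lambda\preceq\tfrac32A_\lambda .$$

This is the Bernstein inequality with intrinsic dimension ([21, Theorem 7.3.1], and [12] for operators). Indeed, the variance of one normalized summand is dominated by $D(AA_\lambda^{-1}+e\otimes e)$ for any unit vector $e$. This operator has norm in $[D,2D]$ and trace at most $D(D+1)$.

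## C.2 The event used for Theorem 2

Put $\varepsilon=1/(40B)$.

**Lemma 6.** *Under the hypotheses of Theorem 2, there are $h_t\in\mathcal H$ for $0\le t\le\infty$, with $h_0=0$, such that the following hold with probability at least $1-\delta$. Pointwise bounds hold both on the sample and almost everywhere.*

*(a) For all $u\in\mathcal H$, $\|C_\lambda^{1/2}u\|\le\sqrt2\,\|u\|_{w_\infty}$. Hence $|u(x)|\le\sqrt{2D}\,\|u\|_{w_\infty}$.*

*(b) For all $h\in\mathcal H$, $\|h-Ph\|_{w_0}\le\sqrt6\,\lambda\|C_\lambda^{-1/2}h\|$.*

*(c) $\|C_\lambda^{-1/2}\zeta\|\lesssim\nu$.*

*(d) For all $t$, we have $|g_t(x)-h_t(x)|\le\varepsilon/2$ and*
$$|g_t-h_t|_{w_0}+\lambda\|C_\lambda^{-1/2}h_t\|\lesssim\bar b+\nu .$$
*For $t=\infty$, $\bar b$ may be replaced by $b_*$.*

*Proof.* Condition (4.1) implies $n\ge c_0^{-2}B^4D\log(n/\delta)$. We give each event below a fixed fraction of $\delta$.

(a) Apply Lemma 5 to $\sqrt{w_\infty(X)}\,\phi(X)$.

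(b) This is the Nyström argument of [17]. Let $A=\frac14\mathbb E\,\phi(X)\otimes\phi(X)$, so that $A\succeq C$. Apply Lemma 5 to the first $M$ inputs and to all $n$ inputs. The function $u=h-Ph$ vanishes at the centers, so
$$\|A_\lambda^{1/2}u\|^2\le2\lambda\|u\|_{\mathcal H}^2,\qquad\|u\|_{w_0}^2\le3\lambda\|u\|_{\mathcal H}^2 .$$
Moreover $\|u\|_{\mathcal H}^2=\langle u,h\rangle_{\mathcal H}\le\sqrt{2\lambda}\,\|u\|_{\mathcal H}\|C_\lambda^{-1/2}h\|$. Combining these gives (b).

(c) The vectors $\xi_iC_\lambda^{-1/2}\phi(x_i)$ are centered, have norm at most $\sqrt D$, and have mean squared norm $\mathcal N(\lambda)$. Bernstein's inequality in Hilbert space [15] bounds their average by a constant times
$$\sqrt{\mathcal N(\lambda)\log(2/\delta)/n}+\sqrt D\log(2/\delta)/n\lesssim\nu .$$

(d) For $1\le t\le B+n$ and for $t=\infty$, choose $h_t$ within $\nu$ of the infimum defining $b(g_t)$. The variables $(g_t-h_t)^2(x_i)$ lie in $[0,1]$. By Chernoff's inequality and a union bound, their averages are at most $2\|g_t-h_t\|_{L^2}^2+O(\nu^2)$. For finite $t>B+n$, take $h_t=h_\infty$ and use $r_t\le2^{1-2^n}\le\min(\nu,\varepsilon/4)$. □

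## C.3 Uniform stability of the Nyström smoother

**Lemma 7.** *In the setting of Theorem 5, there is $\Lambda\ge2$, depending only on $d,s,B$ and the density bounds, with the following property. With probability tending to one, simultaneously for all $\omega\in[w(B+1),1]^n$:*

*(a) $\|S_\omega r\|_\infty\le\Lambda|r|_\infty$ for all $r$.*

*(b) $|S_\omega(\xi/\omega)|_\infty+\sup_t|S_\omega g_t-g_t|_\infty\le o(1)$, for a deterministic $o(1)$.*

*Proof.* Let $\eta'=\epsilon\eta$, where the constant $\epsilon\le1$ is chosen below. By Chernoff's inequality on a grid, the counting hypothesis of Lemma 4 holds at both scales with probability tending to one. By (B.4) and Lemma 5, so do
$$[u]_\eta^2\lesssim a_\omega(u,u)\ \text{ on }\mathcal H,\qquad[u]_{\eta'}^2\lesssim\eta'^{2s}\|u\|_{\mathcal H}^2\ \text{ on }\mathcal H_M^\perp . \tag{C.1}$$
The second inequality uses Lemma 5 for the centers, with regularization $\eta'^{2s}$. It needs $M\gtrsim\eta'^{-d}\log n$. The constants in (C.1) and in the counts do not depend on $\epsilon$.

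(a) Let $u=S_\omega r$. Define $\tilde u\in\mathcal H$ by $\lambda\langle\tilde u,v\rangle_{\mathcal H}=\langle r-u,v\rangle_\omega$ for all $v\in\mathcal H$. Then $P\tilde u=u$, so $e=\tilde u-u$ lies in $\mathcal H_M^\perp$. This subspace is stable under multiplication by smooth functions. Lemma 4 on it, with zero weights and scale $\eta'$, gives
$$\|e\|_\infty\le\Lambda_0\epsilon^{2s}(|r|_\infty+\|u\|_\infty).$$
We also have $a_\omega(\tilde u,v)=\langle r+e,v\rangle_\omega$ for all $v\in\mathcal H$. Lemma 4 on $\mathcal H$, at scale $\eta$, gives
$$\|u\|_\infty\le\Lambda_0|r|_\infty+(\Lambda_0+1)\|e\|_\infty .$$
Choosing $\epsilon$ so that $\Lambda_0(\Lambda_0+1)\epsilon^{2s}\le1/2$ proves (a).

(b) Let $u_0=S_1\xi$. Then $u_0(x)=\langle\xi,k_x\rangle_1$, where $k_x\in\mathcal H_M$ represents evaluation at $x$ for the form $a_1$. By (B.4) and (C.1), $|k_x|_1^2\lesssim\eta^{-d}$. Hoeffding's inequality, conditionally on the inputs, gives $|u_0|_\infty\lesssim\sqrt{\log n/(n\eta^d)}$ with probability tending to one. The identity
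$$S_\omega(\xi/\omega)=u_0+S_\omega\big((1-\omega)u_0/\omega\big)$$
and (a) then bound the noise term for all $\omega$ at once.

For $h\in\mathcal H$, the function $S_\omega Ph-Ph$ has $\|\cdot\|_\omega$-norm at most $\sqrt\lambda\|h\|_{\mathcal H}$. By (B.4) and (C.1), both this function and $h-Ph$ have supremum norm $\lesssim\eta^{s-d/2}\|h\|_{\mathcal H}$. With (a), we obtain
$$|S_\omega g_t-g_t|_\infty\lesssim\|g_t-h\|_\infty+\eta^{s-d/2}\|h\|_{\mathcal H}.$$
The $g_t$ converge uniformly, and $\mathcal H$ is dense in the continuous functions. So for any accuracy, finitely many functions $h$ approximate all the $g_t$. This proves (b). □

# Appendix D. Final bounds

## D.1 Proof of Theorem 1

The values $u_j$ of $S_\omega r$ at the distinct inputs solve $(\lambda L+W)u=W\bar r$. Here $W$ is diagonal, $W_{jj}$ is the sum of $\omega_i/n$ over the copies of input $j$, and $\bar r_j$ is a weighted average of the corresponding $r_i$. At an index maximizing $|u_j|$,
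$$(W_{jj}+\lambda\mu)|u_j|\le W_{jj}|r|_\infty .$$
Since $W_{jj}\le1/4$, we get $|S_\omega r|_\infty\le|r|_\infty/(1+4\lambda\mu)$.

We now use the scalar iteration as a majorant in the sense of Kantorovich [14]. Let $a=\log(1+1/(2\lambda\mu))$ and $Z_t=G_{t+1}(a)-G_t(a)$, so that $Z_{t+1}=\Psi(G_t(a),Z_t)$. The first step smooths the vector $4y-2$. Hence
$$|f_1|_\infty\le\frac2{1+4\lambda\mu}=2\tanh\frac a2=Z_0 .$$
By (B.3) and Lemma 2(i), induction gives $|f_t|_\infty\le G_t(a)$ and $|f_{t+1}-f_t|_\infty\le Z_t$. The iterates therefore converge, their limit is $\hat f$, and $|f_t-\hat f|_\infty\le a-G_t(a)$. Lemma 1(i) concludes. □

## D.2 Proof of Theorem 2

We work on the event of Lemma 6.

**One step.** Let $t\le\infty$, let $f\in\mathcal H_M$ satisfy $|f-g_t|_\infty\le\varepsilon$, and put $\omega=w(f)$. Then $\omega$ is within a factor $e^\varepsilon$ of $w_t$, and $w_t\ge w_\infty$. In particular $\|C_\lambda^{1/2}v\|\le2\|v\|_\omega$ for all $v\in\mathcal H$. With $h=h_{t+1}$, identity (B.1) gives
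$$f^+-h=S_\omega\big(\Phi_{f_*}(f)-g_{t+1}\big)+S_\omega(g_{t+1}-h)+(S_\omega h-h)+S_\omega(\xi/\omega).$$
We bound the four terms in the norm $\|\cdot\|_\omega$.

- By (A.1) and Lemma 1(ii), the first is at most $(\min(1,r_t)+5\varepsilon)|f-g_t|_\omega$.
- The second is at most $|g_{t+1}-h|_{w_0}$.
- For $v\in\mathcal H_M$ we have $a_\omega(S_\omega h-Ph,v)=\langle h-Ph,v\rangle_\omega-\lambda\langle h,v\rangle_{\mathcal H}$. So the third is at most $2\|h-Ph\|_{w_0}+2\lambda\|C_\lambda^{-1/2}h\|$.
- The fourth represents the functional $\langle\zeta,\cdot\rangle_{\mathcal H}$, so it is at most $2\|C_\lambda^{-1/2}\zeta\|$.

Since $w_{t+1}\le w_t$, Lemma 6 yields
$$\|f^+-h_{t+1}\|_{w_{t+1}}\le e^\varepsilon\big(\min(1,r_t)+5\varepsilon\big)\|f-h_t\|_{w_t}+O(\bar b+\nu). \tag{D.1}$$
For $t=\infty$, the same holds with $b_*$ in place of $\bar b$.

**The tube.** Consider a $\tau$-accurate sequence, and put $e_t=\|f_t-h_t\|_{w_t}$, so that $e_0=0$. Let $E\lesssim\bar b+\nu$ bound the sum of $2\tau$ and the last term of (D.1). We claim that, for all $t$,
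$$e_t\le4BE,\qquad|f_t-g_t|_\infty\le\varepsilon . \tag{D.2}$$

The first bound implies the second, both on the sample and almost everywhere. Indeed $|f_t-g_t|\le\sqrt{2D}\,e_t+\varepsilon/2\le\varepsilon$ by (4.1), if $c_0$ is small. We may therefore apply (D.1) inductively.

Its multiplier is always at most $e^{6\varepsilon}$. So for $t\le B+1$ we have $e_t\le te^{6\varepsilon t}E\le4BE$. For $t\ge B+1$ we have $r_t\le1/2$, the multiplier is at most $3/4$, and $e_{t+1}\le3BE+E\le4BE$. This proves (D.2).

**Location of $\hat f$.** Apply (D.2) to the exact sequence. For large $t$ we have $|f_t-f_*|_\infty\le2\varepsilon$, and hence $|f_{t+1}-f_t|_\infty\le1/10$. By (B.3), (A.1) and Lemma 2(ii), successive increments then shrink by a factor of at least two in $\|\cdot\|_{w_\infty}$. The exact sequence therefore converges to $\hat f$, and $|\hat f-f_*|_\infty\le\varepsilon$. Applying (D.1) with $t=\infty$ and $f=\hat f$ gives
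$$\|\hat f-h_\infty\|_{w_\infty}\lesssim b_*+\nu . \tag{D.3}$$

**Quadratic convergence.** Return to a $\tau$-accurate sequence. Put $d_t=\|f_t-\hat f\|_{w_\infty}$ and $K=\sqrt{2D}$. For $t\ge B+1$, we have $|f_t-\hat f|_\infty\le1$, and $w(f_t)$ is within a factor two of $w_\infty$. By (B.2) and Lemma 2(ii),
$$d_{t+1}\le2\,|f_t-\hat f|_\infty\,|f_t-\hat f|_{w_\infty}+2\tau\le2Kd_t^2+2\tau . \tag{D.4}$$

By (D.2) and (D.3), $|f_t-\hat f|_{w_\infty}\le r_t+O(B(\bar b+\nu))$. Also $r_{t_0-1}\le2D^{-8}\le1/(64K)$. The first inequality in (D.4), together with (4.1), thus gives $8Kd_{t_0}\le1/2$.

The numbers $p_t=8Kd_t$ satisfy $p_{t+1}\le p_t^2/4+16K\tau$, and $16K\tau\le1/4$. By induction, $p_{t_0+j}\le2^{-2^j}+32K\tau$. With Lemma 6(a), this is the first assertion of the theorem.

**Risk.** Let $t\ge B+2\lceil\log_2\log_2n\rceil+4$. Since $D\le n$, we have $d_t\le1/n+4\tau\lesssim\nu$. Moreover $|f_t-f_*|\le1$ almost everywhere. Taylor's formula, (D.3) and the choice of $h_\infty$ give
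$$\mathcal R(f_t)\le\tfrac e2\,\mathbb E\big[w_\infty(f_t-f_*)^2\big]\lesssim\|f_t-h_\infty\|_{w_\infty}^2+\|h_\infty-f_*\|_{L^2}^2\lesssim b_*^2+\nu^2 .$$

**The inner solver.** Suppose that the first $t$ steps of Algorithm 1 were $\tau$-accurate. Then $f_t$ satisfies (D.2). Condition on the past, and apply Lemma 5 to the vectors $\sqrt{\bar\omega}\,\phi(x_{i_q})$ with failure probability $\delta/n$. Its hypothesis holds because $\bar\omega\le1/4$ and $\|C_\lambda^{1/2}v\|\le2\|v\|_\omega$.

The preconditioned system then has condition number at most $3$. The conjugate gradient bound [19] gives an error of at most $2\cdot3^{-k}\|f_t^+\|_\omega$. By (B.1), $\|f_t^+\|_\omega\le(B+1)/2+O(\nu)\le2B$, so this error is at most $\tau$. A union bound over the $T\le n$ steps concludes. □

## D.3 Proof of Theorem 3

Let $J$ be a compact interval containing $0$ and the range of $f_*$. Consider the linear map $G\mapsto G\circ f_*$ from $\{G\in C^\infty(J):G(0)=0\}$ to $\mathcal H$. Its graph is closed because point evaluations are continuous, so the map is continuous. By Lemma 1(iii), $G_t$ tends to the identity in $C^\infty(J)$. Hence $g_t\to f_*$ in $\mathcal H$, and $\{g_t:t\le\infty\}$ is compact.

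Let $\Pi$ be the projector onto $(\ker C)^\perp$. Elements of $\ker C$ vanish almost surely, so $b(g_t)\le\lambda\|C_\lambda^{-1/2}\Pi g_t\|$. The contractions $\sqrt\lambda\,C_\lambda^{-1/2}\Pi$ tend to zero strongly, and hence uniformly on compact sets. Thus $\bar b=o(\sqrt\lambda)$. The assumption on $\lambda$ gives $\nu=o(\sqrt\lambda)$, and (4.1) follows.

Since $C$ has finite trace, $\lambda\mathcal N(\lambda)\to0$ by dominated convergence. So $\lambda=n^{-1/2}$ is admissible, and Theorem 2 with $\tau=n^{-1/2}$ gives (a). In (b) we have $\mathcal N(\lambda)/(n\lambda)\lesssim\lambda^{2r}\to0$ and $b_*^2+\nu^2\lesssim\lambda^{1+2r}$. □

## D.4 Proof of Theorem 4

The closed graph argument above, applied to $H^\beta$, shows that the $g_t$ are bounded in $H^\beta$. Extend them boundedly to $\mathbb R^d$, and let $h_t$ be the truncation to frequencies at most $\Omega$. Uniformly in $t$,
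$$\|g_t-h_t\|_{L^2}\lesssim\Omega^{-\beta},\qquad\|g_t-h_t\|_\infty\lesssim\Omega^{d/2-\beta}.$$
We also use three elementary bounds: $\lambda\|C_\lambda^{-1/2}h\|\le\sqrt\lambda\|h\|_{\mathcal H}$, $\mathcal N\le\mathcal N_\infty$, and $\langle u,Cu\rangle\gtrsim\|u\|_{L^2}^2$.

(a) Take $\Omega=\lambda^{-1/(2s)}=n^{1/(2\beta+d)}$. Since $\|h_t\|_{\mathcal H}\lesssim\Omega^{s-\beta}$, we get $\bar b\lesssim\Omega^{-\beta}$. The Gagliardo–Nirenberg inequality gives $\|u\|_\infty^2\lesssim\Omega^d(\|u\|_{L^2}^2+\lambda\|u\|_{\mathcal H}^2)$, so $\mathcal N_\infty\lesssim\Omega^d$. Hence $\nu\lesssim\Omega^{-\beta}$, and $\sqrt D(\bar b+\nu)\lesssim\Omega^{d/2-\beta}\to0$.

(b) The Fourier formula for the Gaussian norm gives $\|h_t\|_{\mathcal H}\lesssim e^{c\Omega^2}$. Taking $\Omega^2=\log(1/\lambda)/(4c)$ gives $\bar b\lesssim\log^{-\beta/2}n$.

Directional derivatives of order $m$ of the feature map have norm at most $(c'\sqrt m)^m$. By Taylor's formula, every $u\in\mathcal H$ is therefore within $O(2^{-m})\|u\|_{\mathcal H}$ of a polynomial $p$ of degree at most $m$, uniformly on the cube. Expansion in Legendre polynomials gives $\|p\|_\infty\le(m+1)^d\|p\|_{L^2}$. Taking $m=\lceil\log_2(1/\lambda)\rceil$ yields $\mathcal N_\infty\lesssim\log^{2d}n$. Since $\beta>2d$, (4.1) holds for large $n$. If $f_*\in\mathcal H$, then also $b_*^2\le\lambda\|f_*\|_{\mathcal H}^2$.

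In both cases Theorem 2 gives the risk bounds. □

## D.5 Proof of Theorem 5

Work on the event of Lemma 7, and put $\varepsilon_t=|f_t-g_t|_\infty$. While $\varepsilon_t\le1/10$, the weights are at least $w(B+1)$. Then (B.1) and Lemma 1(ii) give
$$\varepsilon_{t+1}\le\Lambda\big(\min(1,r_t)+5\varepsilon_t\big)\varepsilon_t+o(1),$$
where $o(1)$ is uniform in $t$.

Fix $t_0$ with $\Lambda r_{t_0}\le1/4$. Since $\varepsilon_0=0$, we have $\varepsilon_t=o(1)$ for $t\le t_0$. After that, $\varepsilon_{t+1}\le\varepsilon_t/2+o(1)$ as long as $\varepsilon_t\le1/(20\Lambda)$. Hence $\sup_t\varepsilon_t=o(1)$.

Let $\Delta_t=f_{t+1}-f_t$. For large $n$ we have $\Lambda|\Delta_{t_0}|_\infty\le1/2$. By (B.3) and Lemmas 2(ii) and 7(a),
$$\Lambda\|\Delta_{t+1}\|_\infty\le(\Lambda|\Delta_t|_\infty)^2\qquad(t\ge t_0).$$
So $\Lambda\|\Delta_{t_0+j}\|_\infty\le2^{-2^j}$ for $j\ge1$. The iterates converge in the finite-dimensional space $\mathcal H_M$, and their limit is $\hat f$. Summing the increments and using $\Lambda\ge2$ gives the bound. □

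## D.6 Proof of Theorem 6

Gaussian interpolation has a Runge phenomenon [16]. We use it to throw the first iterate far away at a rare input, where the iteration then oscillates forever.

**Step 1: one block.** Fix $a\in(0,1/4]$. Let $f^\circ(x)=ae^{-x^2}$ and $g_t^\circ=G_t\circ f^\circ$. The meromorphic function $e^{x^2}g_1^\circ(x)=2e^{x^2}\tanh(ae^{-x^2}/2)$ has a pole. Fix a real $z>1$ beyond its radius of convergence at $0$, and let $p=\sigma(f^\circ(z))\in[1/2,2/3]$. With $T_m$ denoting the Taylor polynomial of degree $m$ at $0$, put
$$U_t=e^{-z^2}\,T_m\big[e^{x^2}g_t^\circ\big](z).$$

Along a subsequence of degrees, $|U_1|$ grows exponentially in $m$. By Lemma 1(iii) and Cauchy's estimates, $|U_t-f^\circ(z)|\le c^{m+1}2^{-t}$. Hence $|U_t|\le1$ for $t\ge c'm$.

For large $m$ in the subsequence, there is $\gamma\in[m^4,2m^4]$ such that
$$|U_1|\ge3\gamma^2,\qquad|U_t+\gamma(p-b)|\ge4\sqrt\gamma\quad\text{for all }t\ge2,\ b\in\{0,1\}. \tag{D.5}$$
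Indeed, $|p-b|\ge1/3$. So the second condition is automatic for $t\ge c'm$, and the other values of $t$ exclude a set of length $O(m^3)$. We may take $\gamma$ as large as we like.

Let $S=\{0,\epsilon,\dots,m\epsilon\}$ with $m\epsilon<z$. The span of $\phi(S)$ consists of the products of $e^{-x^2}$ with polynomials of degree at most $m$ in $(e^{2\epsilon x}-1)/(2\epsilon)$. As $\epsilon\to0$, divided differences converge to Taylor coefficients. Therefore the minimum-norm interpolant of $g_t^\circ$ on $S$, evaluated at $z$, tends to $U_t$. The convergence is uniform in $t$ by Lemma 1(iii). Fix $\epsilon$ so that the error is at most $1/4$.

**Step 2: the logit.** For $a_j=2^{-j-1}$, $j\ge1$, take a block $(S_j,z_j,\gamma_j)$ with $\gamma_j\ge j$ large. Translate it by $c_j$, keeping the same names, and set $f_*=\sum_ja_j\phi(c_j)$. Then $\|f_*\|_{\mathcal H}\le1/2$ and $0<f_*\le1/2$.

Let $A_j$ consist of $S_j$ and all points of the earlier blocks. For $F\in\mathbb R^{A_j}$, let $I_jF$ be the value at $z_j$ of the minimum-norm interpolant of $F$. If the $c_j$ grow fast enough, then for every $j$, with $U_t$ and $p$ taken from block $j$,
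$$\sup_t|I_jg_t-U_t|+\gamma_j|\sigma(f_*(z_j))-p|\le1/2. \tag{D.6}$$
To see this, let $c_j\to\infty$. The kernel matrix tends to an invertible block-diagonal matrix, so the coefficients of $I_j$ tend to those of the isolated block. The other terms of $f_*$ can be made arbitrarily small on block $j$, and the $G_t$ are uniformly bounded and equicontinuous on $[0,1/2]$.

**Step 3: the input law.** Let $P_j\in(0,1]$ be the distance from $\phi(z_j)$ to the span of $\phi(A_j)$. Set $n_0=1$. At stage $j$, first give a small positive mass to each point of $S_j$. Then choose a large $n_j>n_{j-1}$, and give $z_j$ the mass $\gamma_j/(P_j^2\sqrt{n_j})$. We require block $j$ to have total mass at most $2^{-j}/n_{j-1}$. The mass left over at the end is added to one point of $S_1$.

A sample of size $n=n_j$ avoids all later blocks with probability at least $1-2^{-j}$. In what follows $j$ is fixed, and $o(1)$ refers to $n_j\to\infty$, uniformly in the later choices. If $n_j$ is large, then outside a further event of probability at most $2^{-j}+e^{-j}$:

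- every point of $A_j\cup\{z_j\}$ is a center;
- the mean label at each of these points is $\sigma(f_*)+o(1)$;
- the empirical frequencies on $A_j$ are bounded below independently of $n_j$;
- the frequency of $z_j$ is $\hat\gamma\lambda/P_j^2$, with $\hat\gamma=\gamma_j+o(1)$.

**Step 4: the iterates.** Write $\gamma=\gamma_j$. Describe an iterate by its values $F$ on $A_j$ and its value $v$ at $z_j$. Its squared norm is a fixed quadratic form in $F$ plus $(v-I_jF)^2/P_j^2$. If $\hat p$ is the mean label at $z_j$, the Newton equation for $v$ reads
$$v^+=\frac{I_jF^++\hat\gamma\big(\hat p-\sigma(v)+w(v)v\big)}{1+\hat\gamma w(v)} . \tag{D.7}$$
In particular $|v^+|\lesssim1+\max|F^+|$, whatever the value of $v$. In the Newton equations for $F$, the regularization thus contributes $O(\lambda)(1+\max|F^+|)$. It follows that $F^+=\Phi_{f_*}(F)+o(1)$ whenever $\max|F|\le1$.

Since $|f_*|\le1/2$, Lemma 1(ii) contracts errors of size at most $1/20$ by a factor $3/4$. Therefore $F_t=g_t+o(1)$ on $A_j$, uniformly in $t$. By (D.6), for large $n_j$ and all $t$,
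$$|I_jF_t-U_t|+|\hat\gamma-\gamma|+|\hat\gamma\hat p-\gamma p|\le1 .$$

Starting from $v_0=0$, (D.5) and (D.7) give $|v_1|\ge\sqrt\gamma$. Suppose that $|v_t|\ge\sqrt\gamma$, and put $b=\mathbf 1\{v_t>0\}$. Since $\gamma$ is large, the denominator in (D.7) lies in $[1,2]$, and the numerator is within $2$ of $U_{t+1}+\gamma(p-b)$. By (D.5), $|v_{t+1}|\ge\sqrt\gamma$. So this lower bound holds for all $t\ge1$.

Once $|U_{t+1}|\le1$, the sign of $v_{t+1}$ is that of $p-b$, which is opposite to the sign of $v_t$. The iterates therefore do not converge.

Finally, for every $t\ge1$, the conditional excess risk at $z_j$ is at least $|v_t|/3-\log2\ge1$. Conditional excess risks are nonnegative at all other inputs, so
$$\mathcal R(f_t)\ge\mathbb P(X=z_j)\ge j/\sqrt{n_j}.\qquad\square$$
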